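\documentclass[a4paper,12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Def}[The]{Definition}
\newtheorem{Ass}{Assumption}
\renewcommand{\theAss}{(\Alph{Ass})}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\sc\Large A Reciprocity Law for\\ Fleming-Viot Particle Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article establishes an exact identity for the classical Fleming-Viot particle system, in which killed particles are branched one at a time. It holds for any Markov process whose killing time has no atoms. When the particles start i.i.d.\ and the usual estimator of the survival probability is randomized by independent Beta variables, its $k$-th moment with $N$ particles equals its $N$-th moment with $k$ particles. The two-particle system thus gives the exact variance of the randomized estimator for every $N$. It also gives, up to a universal factor, the number of particles that the usual estimator needs to reach a prescribed relative variance $\eps^2\leq1$. This number can be a power of the inverse probability even when the asymptotic variance is nearly minimal. Extrapolating the identity to $k=0$ yields expansions of the marginals to all orders in $1/N$, in total variation, at any fixed time. Such expansions also hold in equilibrium under spectral gap, non-explosion and recovery conditions, which Brownian motion in a smooth bounded domain satisfies. An example shows that the fixed time expansion can fail for synchronized systems.
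\end{abstract}

\tableofcontents

\section{Introduction}

Consider a Markov process $X=(X_t)_{t\geq0}$ that lives in a set $F$ until a random time $\tau_\partial$, when it is sent for good to a cemetery point $\partial$. Its initial law $\eta_0$ is carried by $F$. We write
$$p_t:=\P(\tau_\partial>t),\qquad \eta_t:={\cal L}(X_t\,|\,\tau_\partial>t),\qquad \gamma_t:=p_t\eta_t,$$
and we fix a time $T$ such that $p_T>0$. When $p_T$ is small, these quantities are commonly computed with the following algorithm.

\begin{Def}[Fleming-Viot particle system]\label{def:fv}
Let $N\geq2$. The particles $\X_t=(X^1_t,\dots,X^N_t)$ obey these rules.
\begin{itemize}
\item Unless an initial configuration is specified, they start i.i.d.\ with law $\eta_0$.
\item They move as independent copies of $X$ until one of them is killed.
\item The killed particle is at once branched on one of the $N-1$ others, chosen uniformly, and the system starts afresh from the resulting configuration.
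\end{itemize}
The number of branchings in $[0,t]$ is denoted $\B_t$, and $p^N_t:=(1-1/N)^{\B_t}$.
\end{Def}

This is the classical system of \cite{bhm,v14}. With the level of an importance function playing the role of time, it is also the last particle version of Adaptive Multilevel Splitting, under the assumptions of \cite{cdgr3}. The estimator $p_T^N$ is unbiased \cite{v14,bgglr}. Under mild conditions, it is asymptotically normal \cite{cdgr2} with variance
\begin{equation}\label{eq:sigma}
\sigma_T^2=-p_T^2\log p_T-2\int_0^T\V_{\eta_t}(Q^{T-t}\un)\,p_t\,dp_t,
\end{equation}
where $Q^t\un(x):=\P_x(\tau_\partial>t)$. C\'erou, Guyader and Rousset \cite{cgr} proved the corresponding theorem for \emph{synchronized} systems, which wait for $K\sim(1-\theta)N$ killings and then branch the $K$ particles independently. They used the two asymptotic variances to compare the algorithms.

These results say little about a given $N$, whereas rare event simulation is carried out with $N$ much smaller than $1/p_T$. What is the variance then, and how many particles are needed? Exact answers are known in the idealized case, where the killing rate does not depend on the state \cite{ghm,blr}. In general, the branching times depend on the whole population, and the equation for $k$ particles involves $k+1$ of them.

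The purpose of this paper is to show that, for the classical system, this hierarchy closes exactly once each branching receives a suitable weight. Let $(\beta_i)_{i\geq1}$ be i.i.d.\ with density $(N-1)u^{N-2}$ on $[0,1]$, independent of the particles, and set
\begin{equation}\label{eq:M}
M^N_t:=\prod_{i=1}^{\B_t}\beta_i\quad(N\geq2),\qquad M^1_t:=\un_{\tau_\partial>t}.
\end{equation}
Then $p^N_t$ is the conditional expectation of $M_t^N$ given the particle system. This kind of randomization is familiar from nested sampling \cite{skilling}. If the killing time has no atoms, whatever the starting point, we prove that
\begin{equation}\label{eq:rec}
\E\big[(M^N_T)^k\big]=\E\big[(M^k_T)^N\big]\qquad\text{for all integers }N,k\geq1.
\end{equation}
Theorem \ref{th:rec} extends this to functions of the positions and to arbitrary initial configurations. We draw two groups of consequences.

The first concerns the error at finite $N$. The case $k=2$ gives the variance of $M_T^N$ and two-sided bounds for that of $p_T^N$ (Theorem \ref{th:var}). It determines the number of particles needed for a given mean square accuracy, up to a universal factor (Corollary \ref{cor:size}). This number cannot be read off from \eqref{eq:sigma} (Proposition \ref{pro:mis}). Under a one-sided bound on the survival probabilities, a number of order $\log(1/p_T)$ suffices (Theorem \ref{th:mom}).

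The second concerns the law of the particles, which formally corresponds to $k=0$. Extrapolation in $k$, in the spirit of the replica method, turns out to be rigorous here. It gives the marginals to all orders in $1/N$, at fixed time with no further assumption (Theorem \ref{th:exp}), and in long time under Assumptions \ref{ass:B} and \ref{ass:C} below (Theorem \ref{th:long}).

Let us mention the closest earlier work. The case $k=1$ of \eqref{eq:rec} is unbiasedness; see also the exact relation in \cite[Appendix B]{bd}. For Feynman-Kac models with multinomial resampling at deterministic times, exact moment formulas, expansions in $1/N$ and non-asymptotic variance bounds are given in \cite{dpr,cdg}. They rest on the conditional independence of the particles at each step, which is lost here. The two-particle system with at most one branching is used in \cite[Section 5.8]{cmr} in a study of the asymptotic variance. Intertwinings by random sampling are known for consistent particle systems \cite{consistent}; ours holds only after weighting, with a weight tied to both $N$ and $k$. Time-uniform error bounds for soft killing can be found in \cite{jr}. For Brownian motion killed at the boundary of a smooth domain, a weak error $O(1/N)$ at all times and in equilibrium was recently obtained in \cite{ccjs}. To our knowledge, \eqref{eq:rec} is new for $2\leq k<N$.

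Section \ref{sec:main} states the assumptions and results, Section \ref{sec:proof} contains the proofs, and Section \ref{sec:sup} treats the examples.

\section{Main results}\label{sec:main}
\subsection{Assumptions}

The set $F$ is a Borel subset of a Polish space. The process $X$ is c\`adl\`ag and time-homogeneous Markov, with law $\P_x$ depending measurably on $x$. Time-dependent dynamics are included by adding time to the state. Test functions are bounded and measurable, and $Q^t\ph(x):=\E_x[\ph(X_t)\un_{\tau_\partial>t}]$. The first assumption is in force throughout. It ensures that two particles are never killed simultaneously.

\begin{Ass}\label{ass:A}
For all $x\in F$ and $t\geq0$, one has $\P_x(\tau_\partial=t)=0$.
\end{Ass}

In particular, $t\mapsto p_t$ is continuous. Branching times may accumulate in finite time \cite{bbp}, and we allow such an explosion. From then on, $\B_t=\infty$, $p_t^N=M_t^N=0$, and every function of $\X_t$ is set to $0$. We write $\E^n_x$ for the system of $n$ particles started from $x\in F^n$, and $\E^n$ when it starts from $\eta_0^{\otimes n}$.

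The next two assumptions are needed only for Theorem \ref{th:long}.

\begin{Ass}[Spectral gap]\label{ass:B}
There are $\lambda\geq0$, $\rho>0$, $C<\infty$, a probability measure $\alpha$ on $F$ and a bounded function $h\geq0$ with $\alpha(h)=1$ such that, for all $t$ and $\ph$,
$$\|e^{\lambda t}Q^t\ph-\alpha(\ph)h\|_\infty\leq Ce^{-\rho t}\|\ph\|_\infty.$$
\end{Ass}

For $x\in F^N$, let $H(x):=\frac1N\sum_ih(x_i)$.

\begin{Ass}[Non-explosion and recovery]\label{ass:C}
There is $c\in(0,1/2]$ such that, for all large $N$ and all $x\in F^N$, the system started from $x$ almost surely does not explode, and $\int_0^1\P^N_x(H(\X_t)\geq c)\,dt\geq c$.
\end{Ass}

Section \ref{sec:bm} checks all three assumptions for Brownian motion killed on leaving a smooth bounded connected domain.

\subsection{The reciprocity law}

For $n\geq2$ and $z\in\mathbb C$ with $(n-1)|z|<1$, define the weighted semigroup
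$$P^{n,z}_tf(x):=\E^n_x\big[((n-1)z)^{\B_t}f(\X_t)\big],\qquad x\in F^n,$$
and put $P^{1,z}_t:=Q^t$. In words, each possible parent gets the weight $z$ in place of the probability $1/(n-1)$. If $f$ is a function on $F^k$ and $x\in F^N$ with $N\geq k$, let $Uf(x)$ be the average of $f(x_{i_1},\dots,x_{i_k})$ over all distinct indices $i_1,\dots,i_k$.

\begin{The}\label{th:rec}
Under Assumption \ref{ass:A}, for all $1\leq k\leq N$ and $t\geq0$,
\begin{equation}\label{eq:inter}
P^{N,z}_t\,U=U\,P^{k,z}_t\qquad\text{when}\qquad z=\frac1{N+k-1}.
\end{equation}
In particular, for any test function $f$ on $F^k$,
\begin{equation}\label{eq:recf}
\E^N\big[(M^N_t)^kf(X^1_t,\dots,X^k_t)\big]=\E^k\big[(M^k_t)^Nf(X^1_t,\dots,X^k_t)\big].
\end{equation}
\end{The}

Taking $f=1$ gives \eqref{eq:rec}, which is symmetric in $N$ and $k$. For instance, $N\mapsto\E[(M_T^N)^k]$ is the moment sequence of a variable with values in $[0,1]$, so it is non-increasing and log-convex.

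\subsection{Variance and number of particles}

Let $\pi_b:=\P^2(\B_T=b)$ be the probability that the \emph{two-particle} system branches exactly $b$ times before $T$. Thus $\pi_0=p_T^2$. Define
$$R_N:=\frac1{p_T^2}\sum_{b=1}^\infty\frac{\pi_b}{(N+1)^b}\qquad\text{and}\qquad V_N:=\frac{\V(p_T^N)}{p_T^2}.$$

\begin{The}\label{th:var}
Under Assumption \ref{ass:A}, for every $N\geq2$,
$$\frac{\V(M^N_T)}{p_T^2}=R_N\qquad\text{and}\qquad\sqrt{1+R_N}-1\leq V_N\leq R_N.$$
\end{The}

\begin{Cor}\label{cor:size}
For $0<\eps\leq1$, let
$$N_\eps:=\sup_{b\geq1}\Big(\frac{\pi_b}{\eps^2p_T^2}\Big)^{1/b}.$$
Let $N\geq2$. If $N+1\geq2N_\eps$, then $V_N\leq\eps^2$. If $N+1<N_\eps/3$, then $V_N>\eps^2$.
\end{Cor}

The central limit theorem sees only the term $b=1$. Indeed, conditioning on the first killing time and comparing with \eqref{eq:sigma} gives
\begin{equation}\label{eq:pi1}
\pi_1=-2\int_0^T\gamma_t\big((Q^{T-t}\un)^2\big)\,dp_t=\sigma_T^2-p_T^2\log p_T.
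\end{equation}
The other terms can dominate, even when $\sigma_T^2/p_T^2$ is close to its smallest possible value $-\log p_T$.

\begin{Pro}\label{pro:mis}
There are processes satisfying Assumption \ref{ass:A}, with $p_T$ arbitrarily small, such that $\sigma_T^2/p_T^2\leq14-\log p_T$, and yet $V_N>1$ whenever $N\geq2$ and $N+1<p_T^{-1/3}/3$.
\end{Pro}

The next result gives a condition that excludes this behavior. It involves no lower bound on survival probabilities, so hard killing is allowed. Let $(F_s)_{s\leq T}$ be a measurable family of subsets of $F$ such that $\eta_0(F_0)=1$ and such that, from any $x\in F_s$, almost surely $X_u\in F_{s+u}\cup\{\partial\}$ for all $u\leq T-s$. One may always take $F_s=F$. For splitting algorithms, the natural choice is the level set of index $s$.

\begin{The}\label{th:mom}
In addition to Assumption \ref{ass:A}, suppose that $Q^{t-s}\un(x)\leq C_0\,p_t/p_s$ for all $s\leq t\leq T$ and $x\in F_s$. Then, for all integers $N\geq2$ and $k\geq1$,
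$$\E\big[(p^N_T/p_T)^k\big]\leq\E\big[(M^N_T/p_T)^k\big]\leq p_T^{-C_0k(k-1)/(N+k-1)}.$$
\end{The}

For a constant killing rate, $C_0=1$ and $\B_T$ is Poisson with mean $-N\log p_T$, so the last inequality is an equality. The reciprocity law also gives exact exponents beyond this idealized case.

\begin{Pro}\label{pro:half}
Let $X$ be a standard Brownian motion started at $1$ and killed at $0$. For every $N\geq2$, there is $c_N>0$ such that $\E[(M_T^N)^2]\sim c_NT^{-\zeta_N}$ as $T\to\infty$, where $\zeta_N$ is the root in $(0,1)$ of
$$2^\zeta=(N+1)\cos(\pi\zeta/2).$$
\end{Pro}

\subsection{Expansions in powers of $1/N$}

Let $f$ be a test function on $F^j$, $j\geq1$. For $k\geq j$, we regard it as a function of the first $j$ coordinates of $F^k$, and define numbers $c_b(k;f)$ by
\begin{equation}\label{eq:cb}
\eta_0^{\otimes k}P_T^{k,z}f=p_T^k\sum_{b\geq0}c_b(k;f)z^b.
\end{equation}
We shall see that $c_b(\cdot\,;f)$ is a polynomial of degree at most $2b$, so that it makes sense for real $k$. Substituting $z=1/(N+k-1)$ and collecting the powers of $1/N$ leads to the polynomials $a_0(k;f):=\eta_T^{\otimes j}(f)$ and
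\begin{equation}\label{eq:al}
a_l(k;f):=\sum_{b=1}^l\binom{l-1}{b-1}(1-k)^{l-b}c_b(k;f),\qquad l\geq1.
\end{equation}

\begin{The}\label{th:exp}
Under Assumption \ref{ass:A}, for all $j,r\geq1$, there is a constant $C$ depending only on $j$, $r$ and $p_T$ such that, for all $N\geq\max(j,2)$, all real $\kappa\in[0,3]$ and all $f$,
$$\bigg|\E^N\Big[\Big(\frac{M^N_T}{p_T}\Big)^\kappa f(X_T^1,\dots,X_T^j)\Big]-\sum_{l=0}^{r-1}\frac{a_l(\kappa;f)}{N^l}\bigg|\leq\frac{C\|f\|_\infty}{N^r}.$$
\end{The}

For $\kappa=0$, this expands the law of $j$ particles in total variation. For example, counting the ways in which a single branching can occur gives the leading term of the bias:
$$a_1(0;\ph)=\frac2{p_T^2}\int_0^T\gamma_t\Big(Q^{T-t}\un\cdot Q^{T-t}\big(\ph-\eta_T(\ph)\big)\Big)\,dp_t.$$
For $\kappa=2+1/(N-1)$, one has $\E[\beta_1^\kappa]=(1-1/N)^2$, so that $\E[(M_T^N)^\kappa]=\E[(p_T^N)^2]$. The theorem therefore also expands $V_N$ to all orders.

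\begin{The}\label{th:long}
Under Assumptions \ref{ass:A}, \ref{ass:B} and \ref{ass:C}, the coefficients $a_l(0;f)$ computed with $\eta_0=\alpha$ converge as $T\to\infty$ along the integers. Their limits $\alpha_{j,l}(f)$ define finite signed measures on $F^j$, with $\alpha_{j,0}=\alpha^{\otimes j}$. For all $j,r\geq1$, there is a constant $C$ such that, for all $N\geq C$, $t\geq C\log N$, $x\in F^N$ and $f$,
$$\bigg|\E^N_x\big[Uf(\X_t)\big]-\sum_{l=0}^{r-1}\frac{\alpha_{j,l}(f)}{N^l}\bigg|\leq\frac{C\|f\|_\infty}{N^r}.$$
In particular, the $j$-particle marginal of any exchangeable invariant law has this expansion in total variation.
\end{The}

Although classical and synchronized systems have very similar asymptotic variances \cite{cgr}, the expansion does not carry over to the latter.

\begin{Pro}\label{pro:sync}
There are a process satisfying Assumption \ref{ass:A}, a time $T$ and a test function $\ph$, with $\ph(\partial)=0$, such that for the synchronized system with $N$ even and $K=N/2$, the sequence $N^{3/2}\,\E[\ph(X^1_T)\ph(X^2_T)]$ eventually lies between two positive constants.
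\end{Pro}

\section{Proofs}\label{sec:proof}
\subsection{Overview}

The value of $z$ in \eqref{eq:inter} can be guessed from the case of a bounded killing rate $V$. Apply the generator of $P^{N,z}$ to a function $f$ of $k$ particles, and average over an exchangeable law. Each of the $N-k$ remaining particles intervenes in two ways. Its own killing contributes $((N-1)z-1)V(x_{k+1})f$. Its use as a parent contributes $kzV(x_{k+1})f$, after an exchange of labels. These terms cancel exactly when $z=1/(N+k-1)$.

The proof uses a renewal equation in place of the generator, which is why no regularity is needed. Sections \ref{sec:second} and \ref{sec:high} then study the small system by comparison arguments, and the remaining sections carry out the extrapolation in $k$. We write $[n]=\{1,\dots,n\}$ and $x_S=(x_i)_{i\in S}$, with indices in increasing order.

\subsection{Proof of the reciprocity law}

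Let $z>0$ with $(n-1)z<1$. We extend any symmetric function $w$ on $F^n$ to a symmetric function $\bar w$ on the configurations having at most one coordinate equal to $\partial$, by setting
$$\bar w(y,\partial):=z\sum_{l=1}^{n-1}w(y,y_l),\qquad y\in F^{n-1}.$$
Let $\xi=(\xi^1,\dots,\xi^n)$ be independent copies of $X$ started from $x\in F^n$, and let $\sigma$ be their first killing time.

\begin{Lem}\label{lem:ren}
If $f$ is symmetric, then $w_t(x)=P_t^{n,z}f(x)$ is the unique bounded measurable solution, symmetric in $x$, of
\begin{equation}\label{eq:ren}
w_t(x)=\E\big[f(\xi_t)\un_{\sigma>t}+\bar w_{t-\sigma}(\xi_\sigma)\un_{\sigma\leq t}\big].
\end{equation}
Moreover, for any random time $s\in[0,t]$ independent of $\xi$,
\begin{equation}\label{eq:stop}
w_t(x)=\E\big[\bar w_{t-\sigma\wedge s}(\xi_{\sigma\wedge s})\big].
\end{equation}
\end{Lem}

\begin{proof}
Conditioning on the first branching gives \eqref{eq:ren}. The difference $d$ of two bounded solutions satisfies $\|d\|_\infty\leq(n-1)z\|d\|_\infty$, hence vanishes. For deterministic $s$, apply the Markov property of $\xi$ at time $s$ in \eqref{eq:ren}. On $\{\sigma>s\}$, the conditional expectation of the integrand is $w_{t-s}(\xi_s)$, which gives \eqref{eq:stop}. For an independent $s$, integrate over its law.
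\end{proof}

\begin{Lem}\label{lem:alg}
Let $z=1/(N+k-1)$, let $v$ be symmetric on $F^k$, and define $w(x):=\sum_{S\subset[N],|S|=k}v(x_S)$ on $F^N$. Then $\bar w(x)=\sum_{|S|=k}\bar v(x_S)$ also holds when one coordinate of $x$ is $\partial$.
\end{Lem}

\begin{proof}
Let $y\in F^{N-1}$. In what follows, $S$ ranges over subsets of $[N-1]$, and $\Sigma:=\sum_{|S|=k}v(y_S)$. For each $l$,
$$w(y,y_l)=\Sigma+\sum_{|S|=k-1}v(y_S,y_l).$$
Sum over $l\in[N-1]$. The pairs $(S,l)$ with $l\notin S$ produce each term of $\Sigma$ exactly $k$ times. Hence
$$\bar w(y,\partial)=z(N-1+k)\Sigma+\sum_{|S|=k-1}z\sum_{l\in S}v(y_S,y_l)=\Sigma+\sum_{|S|=k-1}\bar v(y_S,\partial),$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rec}]
Both sides of \eqref{eq:inter} are unchanged when the test function $f$ is symmetrized, so let $f$ be symmetric. Put $v_t:=P_t^{k,z}f$ and $w_t(x):=\sum_{|S|=k}v_t(x_S)$, that is, $w_t=\binom NkUv_t$. Take $N$ independent copies $\xi$ of $X$ started from $x$, and let $\sigma_S$ be the first killing time among those with labels in $S$, with $\sigma_\emptyset=\infty$. The time $s=\sigma_{[N]\setminus S}\wedge t$ is independent of $(\xi^i)_{i\in S}$, and $\sigma_S\wedge s=\sigma\wedge t$. By \eqref{eq:stop} and Lemma \ref{lem:alg},
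$$w_t(x)=\sum_{|S|=k}\E\big[\bar v_{t-\sigma\wedge t}\big((\xi_{\sigma\wedge t})_S\big)\big]=\E\big[\bar w_{t-\sigma\wedge t}(\xi_{\sigma\wedge t})\big].$$
This is equation \eqref{eq:ren} for $N$ particles with initial datum $w_0$. By uniqueness, $w_t=P_t^{N,z}w_0$, which is \eqref{eq:inter}.

Since $\E[\beta_1^k]=(N-1)z$, we may rewrite \eqref{eq:inter} as
\begin{equation}\label{eq:recx}
\E_x^N\big[(M_t^N)^k\,Uf(\X_t)\big]=UP_t^{k,z}f(x).
\end{equation}
Likewise, the $N$-th moment of the Beta variables of the $k$-particle system is $(k-1)z$. Integrating against $\eta_0^{\otimes N}$ and using exchangeability gives \eqref{eq:recf}.
\end{proof}

\subsection{The second moment}\label{sec:second}

By \eqref{eq:rec},
\begin{equation}\label{eq:second}
\E[(M_T^N)^2]=\E^2\big[(N+1)^{-\B_T}\big]=p_T^2(1+R_N).
\end{equation}
To remove the randomization, we need a lower bound on this quantity.

\begin{Lem}\label{lem:low}
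For $N\geq2$, one has $1+R_N\geq p_T^{-2/(N+1)}$.
\end{Lem}

\begin{proof}
Let $z=1/(N+1)$, $a=2z<1$, $u_t(x):=P_t^{2,z}\un(x,x)$ and $v_t:=(Q^t\un)^{2-a}$. For a probability measure $\mu$ on $F$, put $m_s:=\mu Q^s\un$. Equation \eqref{eq:ren} gives
\begin{equation}\label{eq:two}
\mu^{\otimes2}P_t^{2,z}\un=m_t^2-a\int_0^t\mu Q^s(u_{t-s})\,dm_s.
\end{equation}
If $m_t>0$, Jensen's inequality yields $\mu Q^s(v_{t-s})\geq m_s(m_t/m_s)^{2-a}$. Since $m$ is continuous and non-increasing,
\begin{equation}\label{eq:sub}
m_t^2-a\int_0^t\mu Q^s(v_{t-s})\,dm_s\geq m_t^2+m_t^{2-a}(1-m_t^a)=m_t^{2-a}.
\end{equation}
This also holds if $m_t=0$. With $\mu=\delta_x$, the two relations show that $D:=\sup_{t,x}(v_t(x)-u_t(x))_+$ satisfies $D\leq aD$. Thus $u\geq v$. With $\mu=\eta_0$, they then give $p_T^2(1+R_N)\geq p_T^{2-a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:var}]
The case $k=1$ of \eqref{eq:rec} gives $\E[M_T^N]=\E[p_T^N]=p_T$. The first assertion is therefore \eqref{eq:second}, and $V_N\leq R_N$ because $p_T^N$ is a conditional expectation of $M_T^N$.

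Define $\delta$ by $(1-1/N)^\delta=1-1/N^2$. Bernoulli's inequality gives $0<\delta\leq1/N$. As $(1-1/N)^{2-\delta}=(N-1)/(N+1)$, we have $\E[(p_T^N)^{2-\delta}]=\E[(M_T^N)^2]$. The function $\psi(s):=\log\E[(p_T^N/p_T)^s]$ is convex and vanishes at $1$. With $\ell:=\log(1+R_N)$, Lemma \ref{lem:low} gives
$$(1-\delta)\psi(2)\geq\psi(2-\delta)=\ell+\delta\log p_T\geq\Big(1-\frac{\delta(N+1)}2\Big)\ell\geq\frac{1-\delta}2\,\ell.$$
Hence $\log(1+V_N)\geq\ell/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
If $N+1\geq2N_\eps$, then $R_N\leq\eps^2\sum_{b\geq1}2^{-b}=\eps^2$. If $N+1<N_\eps/3$, then some term of $R_N$ exceeds $3\eps^2$, so that $1+R_N>(1+\eps^2)^2$.
\end{proof}

\subsection{Higher moments}\label{sec:high}

\begin{proof}[Proof of Theorem \ref{th:mom}]
The first inequality is Jensen's, and the case $k=1$ is unbiasedness. Let $k\geq2$, $z=1/(N+k-1)$ and $a:=C_0(k-1)z$. By \eqref{eq:rec}, we must show that
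$$\eta_0^{\otimes k}P_T^{k,z}\un\leq p_T^{k(1-a)}.$$
We may assume $a<1$. Taking $s=t=0$ in the hypothesis shows that $C_0\geq1$.

Let $g(t):=(p_T/p_t)^{1-a}$, which is non-decreasing. To a copy of $X$ started from $x$ at time $s$, assign the reward $a\,g(s+\tau_\partial)$ if $s+\tau_\partial\leq T$, and $1$ otherwise. Its mean is
$$\phi_s(x)=a\,g(s)+a\int_s^TQ^{t-s}\un(x)\,dg(t)+(1-a)Q^{T-s}\un(x).$$
A direct integration gives
$$a\int_s^T\frac{p_t}{p_s}\,dg(t)+(1-a)\frac{p_T}{p_s}=(1-a)g(s).$$
Consequently, $\eta_0(\phi_0)=g(0)=p_T^{1-a}$, and $\phi_s\leq C_0g(s)$ on $F_s$.

The function $W_s(x):=\prod_{i=1}^k\phi_s(x_i)$ is the mean product of the rewards of $k$ independent copies. Decompose according to the label of the first one killed. Condition on the killing time of that copy, and apply the Markov property at this time to the others, which are independent of it. For $x\in F_s^k$, this gives
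\begin{align*}
W_s(x)&=\P(\sigma>T-s)+\E\Big[a\,g(s+\sigma)\prod_{i:\,\xi^i_\sigma\neq\partial}\phi_{s+\sigma}(\xi^i_\sigma)\ \un_{\sigma\leq T-s}\Big]\\
&\geq\P(\sigma>T-s)+\E\big[\bar W_{s+\sigma}(\xi_\sigma)\un_{\sigma\leq T-s}\big],
\end{align*}
because $z\sum_{l=1}^{k-1}\phi_t(y_l)\leq a\,g(t)$ for $y\in F_t^{k-1}$. By \eqref{eq:ren}, $P_{T-s}^{k,z}\un$ satisfies the same relation with equality. The supremum $D$ of $(P_{T-s}^{k,z}\un(x)-W_s(x))_+$ over $s\leq T$ and $x\in F_s^k$ therefore satisfies $D\leq(k-1)zD$, and so vanishes. It remains to integrate $W_0$ against $\eta_0^{\otimes k}$.
\end{proof}

\subsection{Polynomial structure and $\mathbb L^{2n}$-estimate}

The key fact is that $b$ branchings involve at most $2b$ particles.

\begin{Lem}\label{lem:poly}
Fix $t\geq0$, $j\geq0$ and a test function $f$ on $F^j$, which is a constant if $j=0$. There are functions $g_{b,m}$ on $F^m$, bounded by $m^{2b}\|f\|_\infty$, such that for every $k\geq\max(j,1)$, the coefficient of $z^b$ in $P_t^{k,z}f(x)$ is
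$$\sum_{\substack{[j]\subset A\subset[k]\\|A|\leq j+2b}}g_{b,|A|}(x_A)\prod_{i\in[k]\setminus A}Q^t\un(x_i).$$
\end{Lem}

\begin{proof}
Decompose $\{\B_t=b\}$ according to the history $(i_1,l_1),\dots,(i_b,l_b)$, which lists the successive killed particles and their parents. The probability $(k-1)^{-b}$ of choosing these parents cancels the factor $(k-1)^b$ in the weight. A history thus contributes the expectation of $f(\X_t)$, with the parents prescribed, on the event that the killings in $[0,t]$ are exactly those of $i_1,\dots,i_b$, in this order.

Let $A$ consist of $[j]$ and of the labels occurring in the history. A particle $i\notin A$ is independent of the others and only has to survive, which gives the factor $Q^t\un(x_i)$. The remaining factor involves only the particles in $A$ and does not depend on $k$. Summing it over the at most $|A|^{2b}$ histories with a given $A$ defines $g_{b,|A|}$.
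\end{proof}

For $t=T$, integration against $\eta_0^{\otimes k}$ gives
\begin{equation}\label{eq:poly}
c_b(k;f)=\sum_{m=0}^{2b}\binom{k-j}m\,p_T^{-j-m}\,\eta_0^{\otimes(j+m)}(g_{b,j+m}).
\end{equation}
So $c_b(\cdot\,;f)$ is a polynomial of degree at most $2b$, and $a_l(\cdot\,;f)$ has degree at most $2l$. The case $j=0$ shows that $c_0(k;\un)=1$ and that $c_b(0;\un)=0$ for $b\geq1$.

For $x\in F^N$, let $\bar p_t(x):=\frac1N\sum_iQ^t\un(x_i)$. By \eqref{eq:recx}, this is $\E_x^N[M_t^N]$.

\begin{Lem}\label{lem:conc}
For every $n\geq1$, there is a universal constant $C_n$ such that, for all $N\geq2$, $t\geq0$ and $x\in F^N$,
$$\E^N_x\big[(M_t^N-\bar p_t(x))^{2n}\big]\leq C_nN^{-n}.$$
\end{Lem}

\begin{proof}
All implicit constants depend only on $n$, and we may assume $N\geq4n$. Write $q=Q^t\un$ and $\bar p=\bar p_t(x)$. Let $Y_1,\dots,Y_{2n}$ be drawn without replacement from the coordinates of $x$. For $S\subset[2n]$, equation \eqref{eq:recx} and Lemma \ref{lem:poly} with $j=0$ give
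$$\E_x^N[(M_t^N)^{|S|}]=\sum_{b<n}\ \sum_{\substack{A\subset S\\|A|\leq2b}}\frac{\E\big[g_{b,|A|}(Y_A)\prod_{i\in S\setminus A}q(Y_i)\big]}{(N+|S|-1)^b}+O(N^{-n}).$$
This is also true for $S=\emptyset$. Let $D_b:=\beta_1\cdots\beta_b$ be independent of $Y$, so that $(N+|S|-1)^{-b}=(N-1)^{-b}\E[D_b^{|S|}]$. Multiply by $(-\bar p)^{2n-|S|}$ and sum over $S$. The moment to be estimated equals
\begin{equation}\label{eq:central}
\sum_{b<n}\ \sum_{|A|\leq2b}(N-1)^{-b}\,\E\Big[g_{b,|A|}(Y_A)\prod_{i\in[2n]\setminus A}(D_b\,q(Y_i)-\bar p)\Big]+O(N^{-n}).
\end{equation}
Condition on $D_b$ and on the draws indexed by $A$. The $m=2n-|A|$ factors of the product are then drawn without replacement from $N-|A|$ numbers $d_l\in[-1,1]$, whose average $\bar d$ is $O(1-D_b+1/N)$.

By inclusion-exclusion, the sum of $d_{l_1}\cdots d_{l_m}$ over distinct indices is a fixed linear combination of the products $\prod_{I\in\cal P}\sum_ld_l^{|I|}$, where $\cal P$ ranges over the partitions of $[m]$. A partition with $s$ singletons has at most $(m-s)/2$ other blocks, and contributes $O(|N\bar d|^sN^{(m-s)/2})$. The conditional mean of the product in \eqref{eq:central} is therefore $O((|\bar d|+N^{-1/2})^m)$. Since $\E[(1-D_b)^m]=O(N^{-m})$, each term of \eqref{eq:central} is $O(N^{-b-m/2})$, and $b+m/2\geq n$.
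\end{proof}

\subsection{Extrapolation in the order of the moment}

For $n\geq1$ and $\kappa\in[0,3]$, consider the polynomial
\begin{equation}\label{eq:Psi}
\Psi(u):=u^j\sum_{i=0}^{n-1}\binom{\kappa-j}i(u-1)^i=\sum_{k=j}^{j+n-1}w_ku^k.
\end{equation}
The difference $\Psi(u)-u^\kappa$ vanishes to order $n$ at $u=1$. Applying powers of $u\frac d{du}$ at this point shows that
\begin{equation}\label{eq:extra}
\sum_kw_k\,{\cal R}(k)={\cal R}(\kappa)\quad\text{for every polynomial $\cal R$ of degree less than $n$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Let $\|f\|_\infty\leq1$, $n=2r$ and $Z:=M_T^N/p_T$, and write $f$ for $f(X_T^1,\dots,X_T^j)$. Constants depend only on $j$, $r$ and $p_T$. By \eqref{eq:poly}, the $a_l(\kappa;f)$ with $l<r$ are bounded, so we may assume $N\geq2(j+n)$.

The variable $\bar p_T(\X_0)$ is an average of $N$ i.i.d.\ variables in $[0,1]$ with mean $p_T$. Together with Lemma \ref{lem:conc}, this gives $\E[(Z-1)^{2r}]=O(N^{-r})$. As $|\Psi(u)-u^\kappa|\leq C(u-1)^{2r}$ on $[0,1/p_T]$, we obtain
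$$\E^N[Z^\kappa f]=\sum_kw_k\,\E^N[Z^kf]+O(N^{-r}).$$
Each $k$ in this sum is an integer between $j$ and $N$, so Theorem \ref{th:rec} applies. Since $|c_b(k;f)|\leq(k-1)^bp_T^{-k}$, it gives
$$\E^N[Z^kf]=\sum_{b\geq0}\frac{c_b(k;f)}{(N+k-1)^b}=\sum_{l<r}\frac{a_l(k;f)}{N^l}+O(N^{-r}).$$
The last sum is a polynomial in $k$ of degree less than $n$, and \eqref{eq:extra} concludes the proof.
\end{proof}

\subsection{Long time behavior}

\begin{proof}[Proof of Theorem \ref{th:long}]
Let $\|f\|_\infty\leq1$ and let $N$ be large. Implicit constants do not depend on $N$, $x$, $t$ or $f$. We call a family of events \emph{overwhelming} if their probabilities are $1-O(N^{-n})$ for every $n$.

\medskip
\emph{Step 1: the small systems.} Fix $k\geq j$. The operator $A_z:=e^{k\lambda}P_1^{k,z}$, acting on bounded functions on $F^k$, is analytic in operator norm near $z=0$. Assumption \ref{ass:B} gives $\|A_0^n-\Pi_0\|=O(e^{-\rho n})$, where $\Pi_0g:=\alpha^{\otimes k}(g)h^{\otimes k}$. Thus $1$ is a simple eigenvalue of $A_0$, and the rest of the spectrum lies in the disc of radius $e^{-\rho}$. By analytic perturbation theory \cite[Chapter VII]{kato}, uniformly for $z$ in a complex neighborhood of $0$,
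$$A_z^n=\mu_z^n\,\Pi_z+O(e^{-\rho n/2}),\qquad|\mu_z|\geq e^{-\rho/4},$$
where $\Pi_z$ is a projection of rank one, analytic in $z$. Shrinking the neighborhood if necessary, define $\nu_{k,z}(f):=\alpha^{\otimes k}(\Pi_zf)/\alpha^{\otimes k}(\Pi_z\un)$. Then $\Pi_z(f-\nu_{k,z}(f))=0$, so that for integer $T$,
\begin{equation}\label{eq:gap}
\big\|e^{k\lambda T}P_T^{k,z}(f-\nu_{k,z}(f))\big\|_\infty=O(e^{-\rho T/2}).
\end{equation}
Moreover, $\nu_{k,z}(f)$ is the limit as $T\to\infty$, uniformly in $z$ and $f$, of
$$\frac{\alpha^{\otimes k}P_T^{k,z}f}{\alpha^{\otimes k}P_T^{k,z}\un}=\frac{\sum_bc_b(k;f)z^b}{\sum_bc_b(k;\un)z^b},$$
where the $c_b$ are computed with $\eta_0=\alpha$. By \eqref{eq:poly} and the remarks after it, the coefficient of $z^b$ in this ratio is a polynomial in $k$ of degree at most $2b$, whose value at $k=0$ is $c_b(0;f)$. By Cauchy's formula, it converges at every integer $k\geq j$. Its degree being bounded, it converges as a polynomial, uniformly in $f$.

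Let $\bar a_l(\cdot\,;f)$ be formed from the limiting polynomials as in \eqref{eq:al}, with $\bar a_0=\alpha^{\otimes j}(f)$. It has degree at most $2l$, and $\alpha_{j,l}(f):=\bar a_l(0;f)=\lim_Ta_l(0;f)$. This defines a signed measure, as a limit in total variation of signed measures. For each fixed $k\geq j$,
\begin{equation}\label{eq:nu}
\nu_{k,1/(N+k-1)}(f)={\cal R}(k)+O(N^{-r}),\qquad{\cal R}(k):=\sum_{l<r}N^{-l}\bar a_l(k;f).
\end{equation}

\emph{Step 2: good configurations.} By the Markov property, $M_t^N\bar p_t(\X_t)$ is the conditional expectation of $M_{2t}^N$ given the past at time $t$. Lemma \ref{lem:conc}, with the inequalities of Jensen and Markov, shows that the events
$$|M_t^N-\bar p_t(x)|\leq N^{-1/3},\qquad|M_t^N\bar p_t(\X_t)-\bar p_{2t}(x)|\leq N^{-1/3}$$
are overwhelming. Also, $e^{\lambda t}\bar p_t=H+O(e^{-\rho t})$. Let $G:=\{H\geq c\}$ and $\eps_t:=e^{-\rho t}+e^{2\lambda t}N^{-1/3}$. If $x\in G$ and $\eps_t$ is smaller than a suitable constant, these events imply
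\begin{equation}\label{eq:window}
e^{\lambda t}M_t^N=H(x)+O(\eps_t)\qquad\text{and}\qquad H(\X_t)=1+O(\eps_t).
\end{equation}
Fix $t_0$ so large that, for large $N$ and $t\in[t_0,t_0+1]$, \eqref{eq:window} forces $\X_t\in G$. At time $t_0+1$, the system is then in $G$ with overwhelming probability if it started in $G$. By Assumption \ref{ass:C}, it is in $G$ with probability at least $c/2$ wherever it started. Iterating, we get for all $x$, $t$ and $n$,
\begin{equation}\label{eq:good}
\P^N_x(\X_t\notin G)\leq(1-c/2)^{\lfloor t/(t_0+1)\rfloor}+O(N^{-n}).
\end{equation}

\emph{Step 3: concentration over a logarithmic time.} Choose $\delta>0$ with $12\lambda\delta\leq1$, and put $L:=\lceil\delta\log N\rceil$. Then $\eps_L=O(N^{-\delta'})$ with $\delta':=\min(\rho\delta,1/6)$. From now on, $T:=mL$, where $m$ is a fixed integer so large that $e^{-\rho T/2}\leq N^{-r}$. Let $x\in G$ and $Z:=e^{\lambda T}M_T^N/H(x)$. Applying \eqref{eq:window} on $m$ successive intervals of length $L$ shows that $Z=1+O(N^{-\delta'})$ with overwhelming probability. Since $0\leq Z\leq e^{\lambda T}/c$, which is bounded by a fixed power of $N$,
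\begin{equation}\label{eq:Z}
\E_x^N|Z-1|^n=O(N^{-n\delta'})\qquad\text{for every }n.
\end{equation}

\emph{Step 4: extrapolation.} For $x\in G$ and fixed $k\geq j$, apply \eqref{eq:recx} to $f-\nu_{k,z}(f)$ with $z=1/(N+k-1)$. By \eqref{eq:gap}, \eqref{eq:nu} and \eqref{eq:Z},
$$\E_x^N[Z^k\,Uf(\X_T)]={\cal R}(k)\,\E_x^N[Z^k]+O(N^{-r}).$$
Take $\Psi$ as in \eqref{eq:Psi}, with $\kappa=0$ and with $n$ such that $(n-2r)\delta'\geq r$. Multiplying by $w_k$ and summing gives
$$\E_x^N[\Psi(Z)\,Uf(\X_T)]=\E_x^N[\widetilde\Psi(Z)]+O(N^{-r}),\qquad\widetilde\Psi:={\cal R}\big(u\tfrac d{du}\big)\Psi.$$
The polynomials $\Psi-1$ and $\widetilde\Psi-{\cal R}(0)={\cal R}(u\frac d{du})(\Psi-1)$ have bounded degrees and coefficients, and both are divisible by $(u-1)^{n-2r}$. Hence \eqref{eq:Z} yields
$$\E_x^N[Uf(\X_T)]={\cal R}(0)+O(N^{-r}),\qquad x\in G.$$
For arbitrary $x$ and $t\geq C\log N$, with $C$ large enough, \eqref{eq:good} gives $\P_x^N(\X_{t-T}\notin G)=O(N^{-r})$. The Markov property at time $t-T$ completes the proof.
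\end{proof}

\section{Supplementary material}\label{sec:sup}

\subsection{Brownian motion in a smooth domain}\label{sec:bm}

Let $F\subset\mathbb R^d$ be open, bounded, connected and smooth, and let $X$ be Brownian motion killed on leaving $F$. Assumptions \ref{ass:A} and \ref{ass:B} follow from the spectral decomposition of the Dirichlet Laplacian and the boundedness of $Q^t:\mathbb L^2\to\mathbb L^\infty$ for $t>0$. Here $h$ is a multiple of the ground state, and $\frac12\Delta h=-\lambda h$. The particle system does not explode in such a domain \cite{bbf}.

By Hopf's lemma, $|\nabla h|\geq c_0>0$ on $\{h\leq a\}$ for all small $a$. Let $g$ be a $C^2$ function on $[0,\infty)$ with $g(0)=g'(0)=0$ and $\un_{[0,a]}\leq g''\leq\un_{[0,2a]}$. Then $0\leq g'\leq2a$. The process $g(h(X_t^i))$ only jumps upwards, so It\^o's formula gives
$$\frac{c_0^2}2\int_0^1\P_x^N(h(X_t^i)\leq a)\,dt\leq2a(1+\lambda)\|h\|_\infty.$$
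Choose $a$, independent of $N$ and $x$, such that the integral is at most $1/4$. If $H(\X_t)<a/2$, more than half of the particles satisfy $h\leq a$. By Markov's inequality, $\int_0^1\P_x^N(H(\X_t)\geq a/2)\,dt\geq1/2$, which proves Assumption \ref{ass:C}.

\subsection{A misleading asymptotic variance}

\begin{proof}[Proof of Proposition \ref{pro:mis}]
Let $L\geq2$, $T=3L$ and $\eps=e^{-2L}$. The state consists of the time and a type. With probability $1-\eps$, the process has type 1 and is killed at rate $1$. Otherwise it has type 2 and waits for a clock with hazard rate $(2L+1-t)^{-1}$ on $[2L,2L+1)$. When the clock rings, the process becomes immortal with probability $\eps$, and is killed otherwise.

We have $p_T=(1-\eps)e^{-3L}+\eps^2$, so that $1\leq e^{3L}p_T\leq1.14$. Moreover,
\begin{align*}
-dp_t&\leq\big(e^{-t}+\eps\un_{[2L,2L+1]}(t)\big)dt,\\
\gamma_t\big((Q^{T-t}\un)^2\big)&\leq e^{-6L}\big(e^t+1+e^{2L}\un_{t\geq2L}\big).
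\end{align*}
As $p_{2L}\leq2\eps$, equation \eqref{eq:pi1} gives $\pi_1\leq2(3L+e+3)e^{-6L}\leq(6L+12)p_T^2$. Since $3L\leq1-\log p_T$, it follows that $\sigma_T^2/p_T^2\leq14-\log p_T$.

Now consider the following scenario for two particles. They start with different types, and the one of type 1 is killed before time $2L$, after which both have type 2. The first clock to ring makes its particle immortal, and the second kills the other. Exactly two branchings occur, so $\pi_2\geq2\eps^2(1-\eps)^3$. Hence $\pi_2/p_T^2\geq e^{2L}\geq p_T^{-2/3}$ and $N_1\geq p_T^{-1/3}$. Corollary \ref{cor:size} concludes the proof.
\end{proof}

\subsection{Brownian motion on the half-line}

We use the Kesten-Goldie theorem \cite[Theorem 4.1]{goldie} in the following form. Let $A\geq0$ and $\Theta>0$ be random variables such that, for some $\zeta>0$, $\E[A^\zeta]=1$, $\E[A^\zeta\log^+A]<\infty$ and $\E[\Theta^\zeta]<\infty$, and such that the law of $\log A$ given $A>0$ is non-arithmetic. If a finite variable $S$ is independent of $(A,\Theta)$ and has the same law as $\Theta+AS$, then $T^\zeta\,\P(S>T)$ has a positive and finite limit. The scaling argument below for two particles is the one used in \cite{bbp}.

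\begin{proof}[Proof of Proposition \ref{pro:half}]
Until the first branching, the two particles form a planar Brownian motion started from $1+i$. Let $\Theta$ be its exit time from the quadrant and $Y$ the modulus of its exit point. Since $\P(\Theta>t)=p_t^2=O(1/t)$, we have $\E[\Theta^\zeta]<\infty$ for $0<\zeta<1$. By conformal invariance under $w\mapsto w^2$, the variable $Y^2/2$ is the modulus of a standard Cauchy variable. Thus $\E[Y^{2\zeta}]=2^\zeta/\cos(\pi\zeta/2)$, which increases from $1$ to $\infty$ on $[0,1)$.

Let $z=1/(N+1)$, let $J\geq1$ be independent of the system with $\P(J>b)=z^b$, and let $S$ be the $J$-th branching time. By \eqref{eq:second},
$$\E[(M_T^N)^2]=\P^2(J>\B_T)=\P(S>T).$$
By Brownian scaling, $S$ has the law of $\Theta+\chi Y^2S'$, where $\chi$ is Bernoulli with parameter $z$, $S'$ is a copy of $S$, and $(\Theta,Y)$, $\chi$, $S'$ are independent. The theorem applies with $A=\chi Y^2$, and $\E[A^\zeta]=1$ is the equation defining $\zeta_N$.
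\end{proof}

\subsection{Synchronized systems}

\begin{proof}[Proof of Proposition \ref{pro:sync}]
Let $X$ be killed at rate $1$ and carry a mark $\ph$, initially $0$. Independently of the killing, the mark is replaced by a fair random sign at a time uniform on $[\log2,1+\log2]$. The state consists of the time and the current mark. Take $T=1$.

Condition on the killing times and the genealogy. The mean of $\ph(X_T^1)\ph(X_T^2)$ is then $(s-\log2)_+$ if both particles are alive and their ancestral lines separate at time $s$. It is $0$ otherwise.

The first branching time $\tau_1$ is the $(N/2)$-th order statistic of $N$ exponential variables, and the time between the first two branchings is an independent copy of it. As $\log2<1<2\log2$, there is exactly one branching time in $[0,1]$, except with exponentially small probability. The event $E_N$ that particles 1 and 2 stem from the same survivor at time $\tau_1$ is independent of $\tau_1$, and its probability is of order $1/N$. Up to an exponentially small error,
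$$\E[\ph(X_T^1)\ph(X_T^2)]=\P(E_N)\,\E\big[(\tau_1-\log2)_+\,e^{-2(1-\tau_1)}\un_{\tau_1\leq1}\big].$$
Finally, $\sqrt N(\tau_1-\log2)$ is bounded in $\mathbb L^2$ and converges in law to a standard Gaussian variable. The last expectation is therefore of exact order $N^{-1/2}$.
\end{proof}

\end{document}
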